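# Distributed adaptive stabilization: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which linear plants are stabilized when each scalar channel raises its own feedback gain without coordination. The answers involve the projections that perform single Gauss–Seidel steps for the high-frequency gain matrix $CB$. For a square plant with full-rank input and output matrices, all sufficiently large nondecreasing diagonal gains are stabilizing if and only if the plant is minimum phase, $CB$ is nonsingular with positive diagonal, and the products of these projections are bounded. We then consider adaptive laws in which each gain is a nondecreasing unbounded function of $\int|y_i|^p$, with a common exponent $p\ge1$. A minimum-phase plant with nonsingular $CB$ is stabilized by every such law if and only if $CB$ has positive diagonal and every product of the projections has spectral radius at most one. Otherwise some such law produces a finite escape time. As an application, all sufficiently large nondecreasing node gains synchronize identical QUAD systems with full-state coupling on any directed graph with a spanning tree. Examples show that monotonicity of the gains cannot be dropped.

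## 1. Background and motivations

### 1.1 Adaptive stabilization with a scalar gain

High-gain adaptive control stabilizes an unknown plant by raising the feedback gain until the output becomes small. Consider
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m. \tag{1}$$
Byrnes and Willems [2] proved that $u=-ky$, $\dot k=\|y\|^2$ stabilizes (1) if the plant is minimum phase and $-CB$ is Hurwitz. For such plants every nondecreasing gain that becomes large enough is stabilizing. The designer is therefore free to choose among many updating laws [3, 4].

### 1.2 Distributed adaptive stabilization: problem formulation

Sun, Rantzer, Li and Robertsson [1] asked for a version of this theory in which each channel has its own gain. With $K=\operatorname{diag}\{k_1,\dots,k_m\}$ and $u=-K(t)y$, the closed loop is
$$\dot x=(A-BK(t)C)x. \tag{2}$$
Their Systems (I) and (II) are the cases of an identity input matrix and an identity output matrix, respectively.

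We call $K$ a *monotone gain* if each $k_i:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. We write $\underline k(t)=\min_i k_i(t)$. Nothing is assumed about the ratios or the growth rates of the gains.

**Definition 1** (after [1, Definition 5]). The plant (1) is *matrix high-gain stabilizable* if there is $\bar k$ such that, for every monotone gain with $\underline k(0)\ge\bar k$, all solutions of (2) tend to zero exponentially.

**Definition 2.** A *local adaptive law* is
$$k_i=\psi_i(\theta_i),\qquad \dot\theta_i=|y_i|^p,\qquad \theta_i(0)=0, \tag{3}$$
where $1\le p<\infty$ and each $\psi_i:[0,\infty)\to(0,\infty)$ is locally Lipschitz, nondecreasing and unbounded. The law *stabilizes* the plant if every solution of (2)–(3) exists on $[0,\infty)$, $x(t)\to0$, and all gains have finite limits.

Affine functions $\psi_i$ give the law $\dot k_i=c_i|y_i|^p$ of [1]. We ask which plants are matrix high-gain stabilizable, and which are stabilized by every local adaptive law.

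### 1.3 Motivation and related work

In a large system the local gains are tuned by different agents, who need not use the same function $\psi_i$. Our two questions ask when this lack of coordination is harmless.

The sufficient condition in [1] is that $CB$ be an H-matrix with positive diagonal. Sun [5] extended the H-matrix approach to minimum-phase plants with output feedback. Constant gains with arbitrary ratios lead instead to D-stability and multi-parameter singular perturbations [6, 7]. Example 1 shows that the H-matrix condition is not necessary for our questions, and that D-stability is not sufficient.

The matrices in our conditions come from Gauss–Seidel iteration in arbitrary order, studied by Ostrowski [8] and in the theory of desynchronized systems [9]. We use standard facts about matrix products, including the construction of an invariant norm [10, 11].

For networks, [1] proves synchronization on undirected graphs and suggests an extension to directed ones. Particular adaptive protocols for linear agents on directed graphs are known [13, 14]. Consensus theorems for general time-varying weights typically assume bounded weights or reciprocity [15, 16], and uncoordinated gains on a directed graph need have neither property.

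### 1.4 Contributions and paper organization

Theorem 3 answers the first question for all plants (1) with $\operatorname{rank}B=\operatorname{rank}C=m$. Theorem 4 answers the second for all minimum-phase plants with nonsingular $CB$. The main tools are a decay estimate and an $L^p$ estimate whose constants are the same for all monotone gains.

Section 2 introduces the matrix conditions and proves these estimates. Sections 3 and 4 treat prescribed and adaptive gains. Section 5 applies the theory to directed networks, and Section 6 concludes. The matrix lemmas are proved in the Appendix.

## 2. Definitions and preliminaries

### 2.1 Notations

We write $G=CB=\{g_{ij}\}$, $E_i=e_ie_i^T$, and $E_F=\sum_{i\in F}E_i$. Subvectors and submatrices are denoted by $v_F$ and $G_{FS}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm on a specified time interval. The letter $c$ denotes constants that may change from line to line and do not depend on the gain.

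The plant is *minimum phase* if $\det\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}\ne0$ for $\operatorname{Re}s\ge0$. If $G$ is nonsingular, the splitting $\mathbb R^n=\operatorname{range}B\oplus\ker C$ puts (2) in the standard form
$$\dot y=-GK(t)y+A_1y+A_2z,\qquad \dot z=A_3y+A_4z. \tag{4}$$
The plant is then minimum phase exactly when $A_4$ is Hurwitz [4]. If $m=n$, the variable $z$ is absent.

### 2.2 Gauss–Seidel projections and two classes of matrices

If $g_{ii}>0$, the projection
$$P_i=I-g_{ii}^{-1}E_iG \tag{5}$$
changes the $i$-th entry of a vector $v$ so that $(Gv)_i$ becomes zero.

**Definition 3.** A square matrix $G$ is *GS-bounded* if its diagonal is positive and the set of all finite products of $P_1,\dots,P_m$ is bounded. It is *GS-semistable* if its diagonal is positive and every such product has spectral radius at most one. Factors may occur in any order and may repeat.

Every GS-bounded matrix is GS-semistable. The link with high-gain feedback is the system
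$$\dot v=-K(t)Gv. \tag{6}$$

**Lemma 1.** *A matrix $G$ with no zero row is GS-bounded if and only if the finite products of the matrices $e^{-\sigma E_iG}$, $\sigma\ge0$, form a bounded set. In that case there is a norm $|\cdot|_*$ in which every $P_i$ is nonexpansive and which is nonincreasing along (6).*

**Lemma 2.** *Let $G$ be GS-bounded, and let $F,S$ be complementary index sets.*

1. *$G_{FF}$ is GS-bounded. If $G$ is nonsingular, so is $G_{FF}$.*
2. *Suppose $G_{FF}$ is nonsingular and $S\neq\emptyset$. Put $\hat G=G_{SS}-G_{SF}G_{FF}^{-1}G_{FS}$, with $\hat G=G$ if $F=\emptyset$. Then $\hat Ge^{-tD\hat G}\to0$ as $t\to\infty$, for every positive diagonal $D$.*

After a permutation of the indices, $G$ is block lower triangular with irreducible diagonal blocks. Blocks of size one count as irreducible.

**Lemma 3.**

1. *If $H$ is nonsingular and irreducible, the matrices $HE_i$ have no nontrivial common invariant subspace.*
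2. *A nonsingular matrix is GS-semistable if and only if all its irreducible diagonal blocks are GS-bounded.*

**Proposition 1.** *The following matrices are GS-bounded.*

1. *Matrices with positive diagonal such that $g_{ii}d_i\ge\sum_{j\ne i}|g_{ij}|d_j$ for all $i$ and some positive vector $d$. These include all H-matrices with positive diagonal.*
2. *All matrices in some neighborhood of any symmetric positive definite matrix.*

*A $2\times2$ matrix with positive diagonal is GS-bounded, or equivalently GS-semistable, exactly when $|g_{12}g_{21}|\le g_{11}g_{22}$.*

For instance, $(1-a)I_3+a\mathbf 1\mathbf 1^T$ with $1/2<a<1$ has a neighborhood of GS-bounded matrices, none of which is an H-matrix.

### 2.3 Exponential convergence and $L^p$ bounds under monotone gains

Lemma 1 gives only a nonincreasing norm. The next theorem shows that monotonicity of the gains turns this into exponential decay. By Lemma 2 it applies to every nonsingular GS-bounded matrix. The singular case is needed in Section 5.

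**Theorem 1.** *Let $G$ be GS-bounded, with all proper principal submatrices nonsingular. There are $M,\gamma>0$, depending only on $G$, such that for every monotone gain the solutions of (6) satisfy*
$$\|Gv(t)\|\le Me^{-\gamma\underline k(s)(t-s)}\|Gv(s)\|,\qquad t\ge s. \tag{7}$$

**Proof.** We use induction on $m$. Let $[v]$ be the distance from $v$ to $\ker G$ in the norm $|\cdot|_*$. This seminorm is equivalent to $\|Gv\|$. It is nonincreasing along (6), because vectors in $\ker G$ are constant solutions.

*Step 1. There is $\tau_0$ such that $[v(\tau_0)]\le\frac12[v(0)]$ whenever $1\le\underline k\le2$ on $[0,\tau_0]$.*

Suppose not. After scaling and subtracting a vector in $\ker G$, we obtain for each integer $\nu$ a monotone gain $K^\nu$ and a solution $v^\nu$ with
$$1\le\underline k^\nu\le2,\qquad |v^\nu|_*\le1,\qquad [v^\nu]>\tfrac12\qquad\text{on }[0,\nu].$$
Pass to a subsequence with two properties. First, one fixed index $i_0$ satisfies $k^\nu_{i_0}\le2$ on $[0,\nu]$. Second, the limits $\kappa_i(j)=\lim_\nu k_i^\nu(j)\in[1,\infty]$ exist for all $i$ and all integers $j\ge0$. Put
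$$d_i=\lim_{j\to\infty}\kappa_i(j),\qquad S=\{i:d_i<\infty\},\qquad D=\operatorname{diag}\{d_i\}_{i\in S},$$
and let $F$ be the complement of $S$. Since $i_0\in S$, we have $|F|<m$.

For each $j$, take $\nu\ge2j$ sufficiently large, restrict to $[j,2j]$, and shift this interval to $[0,j]$. Each gain lies between its two endpoint values. The resulting sequence, now indexed by $j$, therefore satisfies
$$\sup_{[0,j]}\|K_S^j-D\|\to0,\qquad \beta_j:=\min_{i\in F}k_i^j(0)\to\infty .$$

Set $w=G_{FF}^{-1}(Gv)_F=v_F+G_{FF}^{-1}G_{FS}v_S$. Then
$$\dot v_S=-K_S(\hat Gv_S+G_{SF}w),\qquad \dot w=-K_FG_{FF}w+G_{FF}^{-1}G_{FS}\dot v_S .$$
If $F$ is empty, as it is for $m=1$, the variable $w$ is absent. Otherwise apply the induction hypothesis to the nonsingular matrix $G_{FF}$. The derivatives $\dot v^j_S$ are uniformly bounded, so variation of constants gives
$$\|w^j(t)\|\le c\,(e^{-\gamma\beta_jt}+\beta_j^{-1}).$$
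Thus $w^j$ is uniformly bounded and tends to zero at every $t>0$.

Along a further subsequence, $v_S^j(0)\to v_0$. Gronwall's inequality gives $v_S^j(t)\to e^{-tD\hat G}v_0$. Hence, for each $t>0$,
$$(Gv^j(t))_F\to0,\qquad (Gv^j(t))_S\to\hat Ge^{-tD\hat G}v_0 .$$
By Lemma 2(2), the last vector is arbitrarily small for large $t$. This contradicts $[v^j(t)]>1/2$.

*Step 2. Arbitrary monotone gains.*

Put $t_0=s$ and $t_{j+1}=t_j+\tau_0/\underline k(t_j)$. If $\underline k$ more than doubles on each of the first $J$ intervals, then
$$t_{J+1}\le s+2\tau_0/\underline k(s).$$
Since $\underline k$ is finite at the time on the right, the doubling cannot continue forever. Let $J$ be the first index with $\underline k(t_{J+1})\le2\underline k(t_J)$.

After rescaling time by $\underline k(t_J)$, Step 1 applies on $[t_J,t_{J+1}]$. So $[v]$ is halved within time $2\tau_0/\underline k(s)$ after $s$. Since $\underline k$ is nondecreasing, the same holds after any later time. This proves (7). ∎

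For nonsingular $G$, the substitution $y=Gv$ turns (6) into $\dot y=-GKy$. The transition matrices of both systems are therefore bounded by $ce^{-\gamma\underline k(s)(t-s)}$.

The second estimate allows a disturbance that is itself multiplied by the gain.

**Theorem 2.** *Let $G$ be nonsingular and GS-semistable, and let $1\le p<\infty$. There is $c$, depending only on $G$ and $p$, with the following property. For every monotone gain and all continuous $f,g$, the solutions of*
$$\dot v=-K(t)(Gv+f)+g$$
*satisfy, on every interval $[s,T]$,*
$$\|v\|_p\le c\left(\underline k(s)^{-1/p}\|v(s)\|+\|f\|_p+\underline k(s)^{-1}\|g\|_p\right). \tag{8}$$

**Proof.** In Steps 1 and 2 we assume that $G$ is GS-bounded.

*Step 1. Solutions of (6) satisfy*
$$\int_r^\infty|v(\tau)|_*\,d\tau\le cW,\qquad W:=\sum_i\frac{|v_i(r)|}{k_i(r)}. \tag{9}$$

We use induction on $m$. For $\varepsilon\in(0,1]$, choose $t>r$ with $(t-r)\underline k(t)=\varepsilon$. Choose $j$ with $k_j(t)=\underline k(t)$, let $F$ be the set of the other indices, and put $V=\int_r^t|v|_*$.

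On $[r,t]$ we have $|v_j|\le|v_j(r)|+ck_j(t)V$. Since $t-r\le1/k_j(r)$, it follows that
$$\int_r^t|v_j|\le W+c\varepsilon V.$$
The other coordinates, if any, obey $\dot v_F=-K_F(G_{FF}v_F+G_{Fj}v_j)$. Use variation of constants, and apply (9) for $G_{FF}$ both to $v_F(r)$ and to the vector $K_F(\tau)G_{Fj}v_j(\tau)$ injected at time $\tau$. In the latter case the gains cancel, so
$$\int_r^t\|v_F\|\le c\left(W+\int_r^t|v_j|\right).$$
Therefore $V\le c_1(W+\varepsilon V)$, where $c_1\ge1$ does not depend on $\varepsilon$. Taking $\varepsilon=1/(2c_1)$ gives $V\le2c_1W$.

For the remaining integral, Theorem 1 and the monotonicity of $|v|_*$ give
$$\int_t^\infty|v|_*\le\frac{c|v(t)|_*}{\underline k(t)}=\frac c\varepsilon(t-r)|v(t)|_*\le\frac c\varepsilon V .$$
This proves (9).

*Step 2. Proof of (8) for GS-bounded $G$.*

The contributions of $v(s)$ and $g$ are bounded by Theorem 1 and Young's convolution inequality. So suppose $v(s)=0$ and $g=0$. With $\Phi$ the transition matrix of (6),
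$$|v(t)|_*\le\sum_i\int_s^th_i(t,r)|f_i(r)|\,dr,\qquad h_i(t,r)=k_i(r)|\Phi(t,r)e_i|_* .$$
The function $t\mapsto h_i(t,r)$ is nonincreasing by Lemma 1, so it is a superposition of indicator functions of intervals $[r,r+\tau]$. By (9) its integral is at most $c$. Hence, for $\varphi\ge0$,
$$\int_r^\infty h_i(t,r)\varphi(t)\,dt\le c\,\mathcal M\varphi(r),\qquad \mathcal M\varphi(r)=\sup_{\tau>0}\frac1\tau\int_r^{r+\tau}\varphi .$$
Let $q\in(1,\infty]$ be conjugate to $p$. The Hardy–Littlewood maximal theorem [17] states that $\|\mathcal M\varphi\|_q\le c\|\varphi\|_q$. Thus
$$\int_s^T|v|_*\varphi\le c\|f\|_p\|\varphi\|_q,$$
and duality gives (8).

*Step 3. GS-semistable $G$.*

By Lemma 3, $G$ is block lower triangular with nonsingular GS-bounded diagonal blocks. Apply Step 2 to the blocks in order, including in $f$ the coupling from the earlier blocks. ∎

## 3. Distributed high-gain stabilization: prescribed gains

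### 3.1 Matrix high-gain stabilizability

The necessity proofs use the fact that a gain which overtakes all the others acts for a short time as if it were alone.

Let $\kappa,\Lambda\ge1$ and $\sigma>0$. In an *$(i,\sigma)$-pulse at level $\kappa$*, the gain $k_i$ first rises linearly from a value at most $\kappa$ to $\Lambda\kappa$. This *ramp* lasts $1/(\Lambda^2\kappa)$. The gain is then held for time $\sigma/(\Lambda\kappa)$. All other gains stay in $[0,\kappa]$ throughout.

**Lemma 4.** *Fix $i$ and $\sigma$. As $\Lambda\to\infty$, the transition matrix of (2) from the start of the pulse tends to $I$ uniformly on the ramp, and tends to $e^{-\sigma BE_iC}$ at the end of the pulse. The convergence is uniform in $\kappa$ and in the other gains. Throughout the pulse, its norm has a bound depending only on the plant and $\sigma$.*

**Proof.** In the time variable $\Lambda\kappa t$, the coefficient matrix has norm at most $\|A\|+\|B\|\|C\|$. The ramp has length $1/\Lambda$. The remaining interval has length $\sigma$, and on it the coefficient is $-BE_iC+O(1/\Lambda)$. ∎

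**Theorem 3 (High-gain stabilizability).** *Suppose $\operatorname{rank}B=\operatorname{rank}C=m$. The following statements are equivalent.*

1. *The plant (1) is matrix high-gain stabilizable.*
2. *For every monotone gain with $\underline k(t)\to\infty$, all solutions of (2) tend to zero.*
3. *The plant is minimum phase, and $CB$ is nonsingular and GS-bounded.*
4. *There are $\bar k,M,\lambda>0$ such that $\|x(t)\|\le Me^{-\lambda(t-s)}\|x(s)\|$ for $t\ge s$, for every monotone gain with $\underline k(s)\ge\bar k$.*

**Proof.** Statement 4 implies statement 1, which implies statement 2 by a time shift.

*3 ⇒ 4.* Use (4), and choose $\lambda>0$ with $\|e^{A_4t}\|\le ce^{-2\lambda t}$. Let $Y$ and $Z$ be the suprema over $r\in[s,t]$ of $e^{\lambda(r-s)}\|y(r)\|$ and $e^{\lambda(r-s)}\|z(r)\|$. For $\gamma\bar k>\lambda$, Theorem 1 and variation of constants give
$$Z\le c\,(\|z(s)\|+Y),\qquad Y\le c\|y(s)\|+\frac{c\,(Y+Z)}{\gamma\bar k-\lambda}.$$
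For large $\bar k$ these inequalities imply $Y+Z\le c\|x(s)\|$.

*2 ⇒ 3.* Let $\mathcal S$ be the set of finite products of the matrices $e^{-\sigma BE_iC}$, $\sigma\ge0$. We first show that $\mathcal S$ is bounded.

Suppose it is not, and construct a monotone gain in stages. At stage $\nu$, first raise every gain by one over a unit time interval. The transition matrix $\Phi$ accumulated so far is invertible, so $\|S\Phi\|>\nu$ for some $S\in\mathcal S$. By Lemma 4, successive pulses approximate $S$ well enough to preserve this inequality. During each pulse we hold the other gains constant. The resulting gain is monotone, satisfies $\underline k\to\infty$, and has an unbounded transition matrix. Some solution is then unbounded, contrary to statement 2.

So $\mathcal S$ is bounded. By the Lie product formula, $e^{-tBC}$ is bounded for $t\ge0$. Any zero eigenvalue of $BC$ is therefore semisimple, and
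$$\operatorname{rank}(BGC)=\operatorname{rank}(BC)^2=\operatorname{rank}(BC)=m.$$
Hence $G$ is nonsingular. Since $e^{-\sigma BE_iC}B=Be^{-\sigma E_iG}$ and $B$ is injective, Lemma 1 shows that $G$ is GS-bounded.

It remains to show that $A_4$ is Hurwitz. Suppose $\ell^*A_4=\mu\ell^*$ with $\ell\ne0$ and $\operatorname{Re}\mu\ge0$. By Theorem 1 and Gronwall's inequality, $\|x(t)\|\le ce^{at}\|x(0)\|$, with $a\ge0$ independent of the gain. Choose
$$K(t)=k_0e^{(a+1)t}I,\qquad y(0)=0,\qquad \ell^*z(0)\ne0 .$$
Variation of constants and Theorem 1 give
$$\int_0^\infty\|y\|\,dt\le c\|x(0)\|\int_0^\infty\frac{e^{ar}}{\underline k(r)}\,dr=\frac{c\|x(0)\|}{k_0}.$$
Moreover,
$$e^{-\mu t}\ell^*z(t)=\ell^*z(0)+\int_0^te^{-\mu r}\ell^*A_3y(r)\,dr .$$
For large $k_0$ it follows that $|\ell^*z(t)|\ge\frac12|\ell^*z(0)|$ for all $t$, contrary to statement 2. ∎

**Remark 1.** Relative degree one and the minimum-phase property are conclusions of Theorem 3, not assumptions. For nonsingular $G$, System (I), $\dot x=(A-KG)x$, and System (II), $\dot x=(A-GK)x$, have the same exact criterion. It is that $G$ be GS-bounded, whatever $A$ is.

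### 3.2 An example

**Example 1.** Consider $\dot x=(I-K(t)G_a)x$ with
$$G_a=\begin{bmatrix}1&a\\-a&1\end{bmatrix}.$$
Since $G_a+G_a^T=2I$, every constant gain with $k_1,k_2>1$ is stabilizing, for every $a$. The matrix is an H-matrix exactly when $|a|<1$. By Theorem 3 and Proposition 1, the plant is matrix high-gain stabilizable exactly when $|a|\le1$.

For $a=1$, the conclusion fails without monotonicity. Fix any $\bar k\ge1$ and hold $K=\bar kI$ for time $h$. Then pulse channel 1 and channel 2 in turn, returning each gain to $\bar k$ by an equally short ramp. Taking $\sigma$ and then $\Lambda$ large makes the transition matrix arbitrarily close to $e^hP_2P_1e^{-h\bar kG_1}$. The nonzero eigenvalue of this matrix has modulus
$$e^{h-h\bar k}\big(\cos(h\bar k)+\sin(h\bar k)\big)=1+h+O(h^2).$$
For small $h$, periodic repetition gives an unstable system with both gains always at least $\bar k$. Frequent projections suppress the decay, as in the quantum Zeno effect [18].

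## 4. Distributed high-gain stabilization: adaptive gains

### 4.1 Matrix high-gain updating laws

**Theorem 4 (Distributed Byrnes–Willems theorem).** *Let the plant (1) be minimum phase with $CB$ nonsingular.*

1. *If $CB$ is GS-semistable, every local adaptive law stabilizes the plant.*
2. *Otherwise, for every sufficiently large $p$, there are a local adaptive law with exponent $p$ and an initial state for which $x$ is unbounded on a finite time interval.*

**Proof of statement 1.** Let $[0,T)$ be the maximal interval of existence, and let $J$ be the set of indices for which $\theta_i$ is bounded. Then $E_Jy\in L^p[0,T)$, and $k_i\to\infty$ for $i\notin J$.

For a constant $\bar k\ge1$, put $\tilde K=K+\bar kE_J$. This gain is nondecreasing, and from some time $s<T$ onward all its diagonal entries are at least $\bar k$. By (4), the vector $v=G^{-1}y$ satisfies
$$\dot v=-\tilde KGv+\bar kE_Jy+G^{-1}(A_1y+A_2z).$$
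On any interval $[s,t]$ with $t<T$, Theorem 2 and the stability of $A_4$ give
$$\|y\|_p\le c\Big(\|y(s)\|+\|E_Jy\|_p+\frac{\|y\|_p+\|z\|_p}{\bar k}\Big),\qquad \|z\|_p\le c\big(\|z(s)\|+\|y\|_p\big).$$
The constants do not depend on $\bar k$, $s$ or $t$. Choosing $\bar k$ large and letting $t\to T$, we find $x\in L^p[0,T)$.

All $\theta_i$ are therefore bounded, and the gains converge. Equation (2) has bounded coefficients, so $T=\infty$. Finally $x,\dot x\in L^p$, which implies $x(t)\to0$.

**Proof of statement 2.** By Lemma 3, some irreducible diagonal block $H=G_{FF}$ is not GS-bounded. This block is nonsingular. Let $B_F$ consist of the columns of $B$ indexed by $F$, and use the coordinates
$$\eta=y_F,\qquad \zeta=x-B_FH^{-1}\eta .$$
For $i\in F$, the matrix $e^{-\sigma BE_iC}$ acts as $(\eta,\zeta)\mapsto(e^{-\sigma HE_i}\eta,\zeta)$. Call this map the *move* $(i,\sigma)$. Moves are invertible, and a move has no effect when $\eta_i=0$.

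*Step 1. Finitely many expanding sequences of moves.*

The vectors $\eta$ with bounded orbit under the moves form an invariant subspace. Since $HE_i=H(E_iH)H^{-1}$, Lemma 1 shows that this subspace is proper. By Lemma 3(1) it is zero. By the same lemma, the orbit of every $\eta\ne0$ spans $\mathbb R^F$.

Starting from a unit vector, we can therefore, for each $i\in F$ in turn, reach a point with $\eta_i\ne0$ and apply the move $(i,1)$. We can then reach a point with $\|\eta\|>3$. Delete all moves that have no effect.

The strict inequalities persist for nearby initial vectors. By compactness of the unit sphere, there are $\delta>0$ and finitely many sequences of moves, each of length at most some $r$, such that for every unit $\eta$ one of them has these properties:

- every $i\in F$ occurs in it;
- $|\eta_i|\ge2\delta$ just before each move on channel $i$;
- $\|\eta\|\ge3$ at the end.

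Realize the moves by pulses. By Lemma 4 we may fix $\Lambda\ge2$ so that the following holds at all levels. From any state with $\|\zeta\|\le\|\eta\|=\rho$, the appropriate sequence has $|y_i|\ge\delta\rho$ on each ramp of channel $i$, and it ends with $\|\eta\|\ge2\rho\ge\|\zeta\|$.

*Step 2. An unbounded trajectory.*

Fix any $p\geq1$ with $2^p\ge\Lambda^r$. Let the channels outside $F$ follow (3) with $\psi_i(\theta)=1+\log(1+\theta)$. Start from $K=I$, $\|\eta\|=1$ and $\zeta=0$. Apply the sequences of Step 1 one after another, holding each gain in $F$ constant outside its own ramps.

Pulse number $j=0,1,\dots$ has level $\kappa_j=\kappa_0\Lambda^j$. The total duration $T$ of all pulses is finite, uniformly in $\kappa_0\ge1$.

We must check that the gains outside $F$ stay below $\kappa_j$ during pulse $j$. As long as they do, Lemma 4 gives $\|x\|\le c^{j+1}$ up to the end of that pulse. Hence $k_i\le c'(j+1)$ for $i\notin F$, where $c'$ does not depend on $\kappa_0$. If $\kappa_0>c'$, this is strictly less than $\kappa_j$. By continuity the required bound never fails.

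After $\nu$ sequences we have $\|\eta\|\ge2^\nu$. Thus $x$ is unbounded on $[0,T)$.

*Step 3. The gains in $F$ come from a local adaptive law.*

For $i\in F$, put $\theta_i(t)=\int_0^t|y_i|^p$. Sequence number $\nu=0,1,\dots$ contains a ramp of channel $i$, during which $\theta_i$ increases by at least
$$(\delta2^\nu)^p\,\kappa_0^{-1}\Lambda^{-r(\nu+1)-1}\ge\delta^p\kappa_0^{-1}\Lambda^{-r-1}.$$
Hence $\theta_i\to\infty$ as $t\to T$. The gain $k_i$ changes only on its ramps, where $\dot\theta_i\ge\delta^p$. The identity $\psi_i(\theta_i(t))=k_i(t)$ therefore defines a positive, locally Lipschitz, nondecreasing and unbounded function on $[0,\infty)$. The constructed trajectory solves (2)–(3) for these functions. ∎

**Remark 2.** For System (I), $\dot x=(A-KG)x$, the law in [1] uses $x_i$ in place of $y_i=(Gx)_i$. Statement 1 also holds for this variant. Suppose the set $F$ of indices with unbounded $\theta_i$ is nonempty, and let $J$ be its complement. By Lemmas 2 and 3, $G_{FF}$ is nonsingular and GS-semistable. Apply Theorem 2 to
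$$\dot x_F=-K_F(G_{FF}x_F+G_{FJ}x_J)+(Ax)_F,$$
starting when the gains in $F$ are large. Since $x_J\in L^p$, we get $x_F\in L^p$, a contradiction. The proof then ends as before.

**Remark 3.** Necessity in Theorem 4 concerns the whole family (3). One particular law may stabilize a larger class of plants. Unlike [1], we use a common exponent in all channels, and we claim no convergence rate for the adaptive loop.

### 4.2 An example

By Lemma 3, the matrix conditions of Theorems 3 and 4 coincide when $CB$ is irreducible. In general they differ.

**Example 2.** Let
$$G=\begin{bmatrix}1&1&0&0\\-1&1&0&0\\-1&0&1&1\\0&0&-1&1\end{bmatrix}.$$
Both diagonal blocks equal $G_1$ from Example 1, so $G$ is nonsingular and GS-semistable. The product $P_4P_3P_2P_1$ maps $(v_2,v_4)$ to $-(v_2,v_2+v_4)$, so its powers are unbounded. Every minimum-phase plant with $CB=G$ is thus stabilized by every local adaptive law, although none is matrix high-gain stabilizable.

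## 5. Applications to distributed adaptive synchronization of directed networks

Consider $N$ nodes
$$\dot x_i=f(t,x_i)+k_i(t)\xi_i,\qquad \xi_i=\sum_{j\neq i}a_{ij}(x_j-x_i),\qquad a_{ij}\ge0. \tag{10}$$
There is an edge from $j$ to $i$ if $a_{ij}>0$, and $L$ is the graph Laplacian. The function $f$ is continuous, locally Lipschitz in the state, and QUAD: for some $\alpha\ge0$,
$$(v-w)^T\big(f(t,v)-f(t,w)\big)\le\alpha\|v-w\|^2 .$$
Write $\Delta=\max_{i,j}\|x_i-x_j\|$.

**Theorem 5.** *Suppose the graph has a directed spanning tree.*

1. *There are $\bar k,M,\lambda>0$ such that $\Delta(t)\le Me^{-\lambda t}\Delta(0)$ for every monotone gain with $\underline k(0)\ge\bar k$.*
2. *Under any law (3) with $\|\xi_i\|$ in place of $|y_i|$, solutions exist for all time, $\Delta(t)\to0$, and all gains converge.*

**Proof.** The upper Dini derivative of $\max_i\|x_i\|$ is at most $\alpha\max_i\|x_i\|+\|f(t,0)\|$, whatever the gains are. So there is no finite escape time in either case.

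*Step 1. The linear flow.* Let $\Phi$ be the row-stochastic transition matrix of $\dot v=-KLv$. Let $R$ be the root strongly connected component and $Q$ its complement. It is standard that $L_{QQ}$ and all proper principal submatrices of $L_{RR}$ are nonsingular, and that $\ker L_{RR}=\operatorname{span}\mathbf 1$. By Proposition 1(1), Theorem 1 applies to $L_{QQ}$, and to $L_{RR}$ if $|R|\ge2$.

Take $v(s)\in[0,1]^N$ and $\varepsilon=1/(6N)$. After time $c/\underline k(s)$, the root values lie in an interval $[b,b+\varepsilon]$, and they remain there. From then on, $u=v_Q-(b+\varepsilon)\mathbf 1$ satisfies $\dot u\le-K_QL_{QQ}u$ entrywise. Comparison and Theorem 1 give $u\le\varepsilon\mathbf 1$ after a further time $c/\underline k(s)$. The lower bound is obtained in the same way.

Hence there is $\tau_1$ such that, for $t-s\ge\tau_1/\underline k(s)$, the entries in each column of $\Phi(t,s)$ differ by at most $1/(2N)$. Some entry of the first row is at least $1/N$. Its entire column is therefore at least $1/(2N)$.

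*Step 2. The nonlinear network.* Add inputs $w_i$ to (10), and put $\omega=\max_i\|w_i\|$ and $d_{ij}=\|x_i-x_j\|$. The QUAD condition and the Cauchy–Schwarz inequality give, almost everywhere,
$$\dot d_{ij}\le\alpha d_{ij}+k_i\sum_la_{il}(d_{lj}-d_{ij})+k_j\sum_la_{jl}(d_{il}-d_{ij})+2\omega .$$
Where $d_{ij}=0$, this holds because the derivative vanishes if it exists and the right side is nonnegative. Since $\Phi$ is row-stochastic, integration gives the entrywise bound
$$d(t)\le e^{\alpha(t-s)}\Phi(t,s)\,d(s)\,\Phi(t,s)^T+2\Big(\int_s^te^{\alpha(t-r)}\omega(r)\,dr\Big)\mathbf 1\mathbf 1^T .$$
The diagonal of $d(s)$ is zero, so
$$(\Phi\, d(s)\Phi^T)_{ij}\le\Big(1-\sum_l\Phi_{il}\Phi_{jl}\Big)\Delta(s).$$
The factor in parentheses is always at most one. By Step 1 it is at most $1-1/(4N^2)$ when $t-s=\tau_1/\bar k$ and $\underline k(s)\ge\bar k$.

Choose $\bar k$ so that $e^{\alpha\tau_1/\bar k}\big(1-1/(4N^2)\big)<1$. Iterating over intervals of length $\tau_1/\bar k$ yields
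$$\Delta(t)\le Me^{-\lambda(t-s)}\Delta(s)+M\int_s^te^{-\lambda(t-r)}\omega(r)\,dr. \tag{11}$$
Taking $\omega=0$ proves statement 1.

*Step 3. Adaptive gains.* For each $i$ with bounded $\theta_i$, replace $k_i$ by $k_i+\bar k$ and put $w_i=-\bar k\xi_i\in L^p$. For the other nodes put $w_i=0$. The equations are unchanged, and (11) holds from some time onward. The convolution of an $L^p$ function with a decaying exponential belongs to $L^p$ and tends to zero. Hence $\Delta\in L^p$ and $\Delta\to0$. Since $\|\xi_i\|\le c\Delta$, every $\theta_i$ is bounded. ∎

**Remark 4.** A spanning tree is necessary, as the case $f=0$ shows. Monotonicity cannot be dropped either. On the directed four-cycle $\dot x_i=x_i+k_i(x_{i-1}-x_i)$, impose $k_{i+2}=k_i$ and $x_{i+2}=-x_i$. The network reduces to Example 1 with $a=1$. Periodic gains above any prescribed threshold can therefore prevent synchronization.

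## 6. Conclusions

We have obtained exact conditions for high-gain stabilization by uncoordinated scalar channels. For full-rank square plants, all large monotone gains work exactly when the plant is minimum phase and $CB$ is nonsingular and GS-bounded. For minimum-phase plants with nonsingular $CB$, all local adaptive laws work exactly when $CB$ is GS-semistable. The underlying decay estimate also gives synchronization of QUAD systems on directed graphs with a spanning tree.

The conditions involve all products of the projections, and we give no general finite test for them. The gain threshold comes from a compactness argument and is not explicit, but the adaptive laws do not need to know it.

## 7. Appendix

### 7.1 Proof of Lemma 1

Since $(E_iG)^2=g_{ii}E_iG$,
$$e^{-\sigma E_iG}=I-\Big(\int_0^\sigma e^{-g_{ii}r}\,dr\Big)E_iG .$$
If $g_{ii}\le0$, this is unbounded in $\sigma$. If $g_{ii}>0$, it is a convex combination of $I$ and $P_i$ that tends to $P_i$. This proves the equivalence.

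Define $|v|_*=\sup_P\|Pv\|$, where $P$ ranges over all products of the $P_i$, including the empty one. Each $P_i$ is nonexpansive in this norm. For small $h>0$, the matrix $I-hKG$ is a convex combination of $I,P_1,\dots,P_m$. The matrix measure of $-KG$ is thus nonpositive, and Coppel's inequality (see [1, Appendix]) shows that $|v|_*$ is nonincreasing. ∎

### 7.2 Proof of Lemma 2

We first record an observation. Let $T$ be nonexpansive in some norm and put $X=s(I-T)$ with $s>0$. Then $e^{-tX}=e^{-st}e^{stT}$ is nonexpansive, so any zero eigenvalue of $X$ is semisimple. All eigenvalues lie in the disc $|\mu-s|\le s$, so the nonzero ones have positive real part. Hence $e^{-tX}$ converges to a nonexpansive projection onto $\ker X$ along $\operatorname{range}X$.

(1) The subspace $\mathbb R^F$ is invariant under $P_i$ for $i\in F$. The restrictions are the projections of $G_{FF}$, which is therefore GS-bounded. The observation applies to
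$$E_FG=\sum_{i\in F}g_{ii}(I-P_i).$$
If $G$ is nonsingular, the range of this matrix is $\mathbb R^F$. That range meets its kernel only at zero, so $G_{FF}$ is nonsingular.

(2) For $u\in\mathbb R^S$, let $Uu$ have $S$-part $u$ and $F$-part $-G_{FF}^{-1}G_{FS}u$. The map $\Pi v=Uv_S$ is the projection onto $\ker(E_FG)$ along $\mathbb R^F$, so it is nonexpansive by the observation. For $i\in S$,
$$\Pi P_iUu=U(I-g_{ii}^{-1}E_i\hat G)u .$$
Thus $T_i=I-g_{ii}^{-1}E_i\hat G$ is nonexpansive in the norm $|Uu|_*$. The observation now applies to $D\hat G=\sum_{i\in S}d_ig_{ii}(I-T_i)$. Therefore $e^{-tD\hat G}$ converges to a projection onto $\ker\hat G$. ∎

### 7.3 Proof of Lemma 3

(1) Suppose an invariant subspace contains a vector with nonzero $i$-th entry. Then it contains $He_i$, and hence $He_j$ whenever $h_{ji}\ne0$. By irreducibility it contains every column of $H$, so it is the whole space.

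(2) When $G$ is block triangular, so are the $P_i$. Their diagonal blocks are identities or Gauss–Seidel projections of the corresponding block of $G$. Hence $G$ is GS-semistable exactly when each diagonal block is.

We use the following known fact. If a finite set of matrices has no nontrivial common invariant subspace and all its products have spectral radius at most one, then its products are bounded. It follows from the Berger–Wang formula [11] and the nondefectiveness of irreducible sets [10, Chapter 2].

For a nonsingular irreducible block $H$, the projections are simultaneously similar to $I-h_{ii}^{-1}HE_i$. By part (1), the fact applies to them. ∎

### 7.4 Proof of Proposition 1

(1) Each $P_i$ is nonexpansive in the norm $\max_j|v_j|/d_j$. H-matrices with positive diagonal satisfy the inequalities strictly [1, Theorem 1].

(2) If $G$ is symmetric positive definite, the $P_i$ are orthogonal projections for the inner product $v^TGw$. Along any sequence of projections, the squared step lengths are summable, so the steps tend to zero. Vladimirov, Elsner and Beyn [12] proved that, for a finite set of matrices, this property implies that every trajectory has total length at most a fixed constant times its initial norm.

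Put $Q_i=GP_iG^{-1}=I-g_{ii}^{-1}GE_i$. It follows that
$$|y|_\dagger=\sup\sum_{t\ge0}|y_{i_t}(t)|,\qquad y(0)=y,\quad y(t+1)=Q_{i_t}y(t),$$
is finite, where the supremum is over all index sequences. It is a norm and satisfies $|Q_iy|_\dagger\le|y|_\dagger-|y_i|$. For $G'$ sufficiently close to $G$, the corresponding matrices obey
$$|Q_i'y-Q_iy|_\dagger=|y_i|\,\big|Ge_i/g_{ii}-G'e_i/g'_{ii}\big|_\dagger\le|y_i| .$$
They are therefore nonexpansive, and $G'$ is GS-bounded.

Finally, let $m=2$ and $\chi=g_{12}g_{21}/(g_{11}g_{22})$. Then $P_i^2=P_i$, $P_1P_2P_1=\chi P_1$ and $P_2P_1P_2=\chi P_2$. The products are bounded if $|\chi|\le1$. Otherwise $P_2P_1$ has spectral radius $|\chi|>1$. ∎

## References

[1] Z. Sun, A. Rantzer, Z. Li and A. Robertsson, Distributed adaptive stabilization, *Automatica* 129 (2021); arXiv:2105.14004.

[2] C. I. Byrnes and J. C. Willems, Adaptive stabilization of multivariable linear systems, *Proc. 23rd IEEE Conference on Decision and Control*, 1984.

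[3] A. Ilchmann, D. H. Owens and D. Prätzel-Wolters, High-gain robust adaptive controllers for multivariable systems, *Systems & Control Letters* 8 (1987).

[4] A. Ilchmann, *Non-Identifier-Based High-Gain Adaptive Control*, Springer, 1993.

[5] Z. Sun, A time-varying matrix solution to the Brockett decentralized stabilization problem, arXiv:2303.15924, 2023.

[6] H. K. Khalil and P. V. Kokotović, D-stability and multi-parameter singular perturbation, *SIAM J. Control Optim.* 17 (1979).

[7] J.-P. Casasanta and J. W. Simpson-Porco, A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems, arXiv:2603.13608, 2026.

[8] A. Ostrowski, Determinanten mit überwiegender Hauptdiagonale und die absolute Konvergenz von linearen Iterationsprozessen, *Comment. Math. Helv.* 30 (1956).

[9] V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, *Autom. Remote Control* 51 (1990).

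[10] R. Jungers, *The Joint Spectral Radius: Theory and Applications*, Springer, 2009.

[11] M. A. Berger and Y. Wang, Bounded semigroups of matrices, *Linear Algebra Appl.* 166 (1992).

[12] A. Vladimirov, L. Elsner and W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, *Linear Algebra Appl.* 312 (2000).

[13] Z. Li, G. Wen, Z. Duan and W. Ren, Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs, *IEEE Trans. Automat. Control* 60 (2015).

[14] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances, arXiv:2602.10523, 2026.

[15] L. Moreau, Stability of continuous-time distributed consensus algorithms, *Proc. 43rd IEEE Conference on Decision and Control*, 2004.

[16] J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, *IEEE Trans. Automat. Control* 58 (2013).

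[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[18] B. Misra and E. C. G. Sudarshan, The Zeno's paradox in quantum theory, *J. Math. Phys.* 18 (1977).
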